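\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}

\title{No Efficient Change of Connective for Switch-Lists,\\ Except by Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $g$ and $h$ be fixed Boolean connectives. It is shown that $g$ applied to switch-lists can always be rewritten as $h$ applied to polynomially larger switch-lists if and only if $g$ arises from $h$ by substituting literals and constants. In all other cases there is an exponential blow-up, already for inputs with one switch each. Tight trade-offs are given as well. For example, writing the conjunction of two polynomial-size lists in $n$ variables as a disjunction of $r$ lists takes lists of size $2^{n/(r+1)}$ in the worst case, up to a polynomial factor.
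\end{abstract}

\section{Introduction}

A switch-list is a run-length encoding of a truth table. One chooses an order of the variables, sorts the assignments lexicographically, and records the first function value together with the assignments at which the value flips. The language is due to \v{C}epek and Hu\v{s}ek~\cite{CepekH17} and builds on interval representations~\cite{SchieberGZ05}. Every list comes with its own variable order, and this choice can change its length exponentially.

\v{C}epek and Chrom\'{y}~\cite{CepekC20} placed switch-lists in the knowledge compilation map of Darwiche and Marquis~\cite{DarwicheM02}, finding all standard queries and several transformations to be tractable. The two entries they left open were settled by Mengel~\cite{Mengel22}. He gave two functions in $n$ variables, with two switches each, whose disjunction has at least $2^{n/2+1}-3$ switches in every order; conjunction follows by negation. This bound concerns an output that consists of a single list. When a language is not closed under an operation, a common remedy is to allow several parts, each with its own order, that are joined by a connective. This is the idea behind partitioned BDDs~\cite{BolligW99} and disjunctive closures~\cite{FargierM14}. Hierarchies in the number of parts are known for OBDDs~\cite{BolligW99,Sauerhoff00} and read-once branching programs~\cite{SavickyS01}, and there is a related one for rectangle decision lists~\cite{Mengel22b}. The hard functions there are built from parts far more expressive than switch-lists, so these results do not tell how well combinations of switch-lists simulate each other.

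It is shown here that Mengel's theorem extends to every pair of connectives for which it is not trivially false. Suppose that $g(F_1,\ldots,F_k)$, where the $F_i$ are switch-lists, is to be written as $h(\ell_1,\ldots,\ell_r)$ for new lists $\ell_j$ in arbitrary orders. If $g$ is a \emph{projection} of $h$, i.e., arises from $h$ by substituting literals and constants, then it suffices to copy and negate the inputs. In every other case, lists with $2^{n/(3k^3r)-3}$ switches are needed (Theorem~\ref{thm:main}). One tuple of $k$ functions with a single switch each is hard for all such $g$ and $h$ at once. It also shows that, for fixed $k$, the number of different variable orders cannot be lowered from $k$ to $k-1$ at subexponential cost, even with quantified auxiliary variables (Theorem~\ref{thm:orders}).

The lower bounds are then matched in three settings. In the following summary, the input lists have polynomial size, the bounds are for the worst case, and $S$ lies between a sufficiently large polynomial and $2^n$.
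\begin{itemize}
\item For fixed non-constant $g$, writing $g(F_1,\ldots,F_k)$ as a disjunction, conjunction, parity or threshold of lists with $S$ switches takes $\Theta((n/\log S)^{w-1})$ lists. Here $w$ is the DNF width, CNF width, degree over $\mathbb{F}_2$ or threshold degree of $g$, respectively (Theorem~\ref{thm:number}).
\item Writing a conjunction of two lists as a disjunction of $r$ lists takes lists with $2^{n/(r+1)}$ switches, up to a polynomial factor (Theorem~\ref{thm:sharp}). The exponent of~\cite{Mengel22} is the case $r=1$.
\item Under a worst-case distribution, the best list with $S$ switches approximates a conjunction or disjunction of two lists with error $1/3-\Theta((\log S)/n)$ (Theorem~\ref{thm:approx}).
\end{itemize}

The main tool is a random restriction, in the tradition of H\aa stad's switching lemma~\cite{Hastad86}. It turns the $k$ hard functions into $k$ distinct variables, while any short switch-list, in any order, most likely becomes a literal or a constant.

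\section{Preliminaries}

Logarithms are binary and $[k]:=\{1,\ldots,k\}$. Let $X$ be a set of $n$ Boolean variables. An order $\sigma$ of $X$ sorts the assignments to $X$ lexicographically, the first variable being the most significant. A \emph{switch} of a function $\ell$ with respect to $\sigma$ is an assignment on which $\ell$ has a different value than on the preceding one. Call $\ell$ an \emph{$S$-list} if it has at most $S$ switches with respect to some order. Such a list is stored in about $nS$ bits, so only switches are counted below. Negating a function does not change its switches. Appending unused variables to the end of an order does not change their number, so lists can be assumed to have a common set of variables. Functions are Boolean unless stated otherwise, but the definition of a switch makes sense for any range.

A \emph{prefix} of $\sigma$ is a set consisting of its first $p$ variables, where $0\le p\le n$. An assignment to a prefix is \emph{open} for $\ell$ if $\ell$ is not constant on its extensions.

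\begin{observation}\label{obs:open}
If $\ell$, with any range, has at most $S$ switches with respect to $\sigma$, then every prefix of $\sigma$ has at most $S$ open assignments.
\end{observation}
\begin{proof}
The extensions of an assignment to the prefix form an interval of the lexicographical order. These intervals are disjoint, and that of an open assignment contains a switch.
\end{proof}

Throughout, $g:\{0,1\}^k\to\{0,1\}$ and $h:\{0,1\}^r\to\{0,1\}$ are connectives with $k\ge2$ and $r\ge1$; they may have unused arguments. Following~\cite{SkyumV85}, $g$ is a \emph{projection} of $h$ if $g(z_1,\ldots,z_k)=h(e_1,\ldots,e_r)$ for some $e_j\in\{0,1,z_1,\neg z_1,\ldots,z_k,\neg z_k\}$.

Say that switch-lists \emph{allow rewriting $g$ into $h$} if there is a polynomial $p$ such that, for all $n,s\ge1$ and all $s$-lists $F_1,\ldots,F_k$ in $n$ variables, there are $p(n,s)$-lists $\ell_1,\ldots,\ell_r$ in these variables with
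\[
g(F_1,\ldots,F_k)=h(\ell_1,\ldots,\ell_r).
\]
All lists may have different orders, and no algorithm for finding the $\ell_j$ is required. The result of~\cite{Mengel22} is that switch-lists allow rewriting neither $\lor$ nor $\land$ into the unary identity.

\section{The Proof}\label{sec:proof}

Let $n\ge 2k$ and $m:=\lfloor n/k\rfloor-1$. Then $m\ge n/(3k)$. Choose $k$ disjoint blocks $\{x_{i,1},\ldots,x_{i,m+1}\}\subseteq X$, $i\in[k]$. For each $i$, let $y_1,\ldots,y_n$ be an order of $X$ that starts with $x_{i,1},\ldots,x_{i,m+1}$, and define
\[
f_i:=y_1\lor\big(y_2\land\big(y_3\lor(y_4\land(\cdots y_n))\big)\big).
\]
These alternating chains are relatives of Beigel's ODD-MAX-BIT function~\cite{Beigel94}. Being read-once formulas, they all depend on every variable of $X$.

\begin{observation}\label{obs:one}
Each $f_i$ is a $1$-list.
\end{observation}
\begin{proof}
Use the order $y_1,\ldots,y_n$. The truth table of $y_n$ is $01$. If a function $F$ has table $T$ and $y$ is a new most significant variable, then $y\lor F$ has table $T1\cdots1$ and $y\land F$ has table $0\cdots0T$. By induction, the table of $f_i$ consists of zeros followed by ones.
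\end{proof}

Let $c_t:=0$ for odd $t$ and $c_t:=1$ for even $t$. A random restriction $\rho$ is drawn as follows. First choose $t_1,\ldots,t_k\in[m]$ uniformly and independently. Then, for each $i\in[k]$, substitute
\[
x_{i,t}\mapsto c_t\quad\text{for } t<t_i,\qquad x_{i,t_i}\mapsto z_i,\qquad x_{i,t_i+1}\mapsto c_{t_i},
\]
where $z_1,\ldots,z_k$ are new variables. Finally, assign independent uniform bits to all other variables of $X$. Write $\ell^\rho$ for the result of applying $\rho$ to a function $\ell$.

\begin{observation}\label{obs:survive}
For every outcome $\rho$ and every $i\in[k]$, it holds that $f_i^\rho=z_i$.
\end{observation}
\begin{proof}
The value $c_t$ is neutral for the connective that follows $y_t$, so the first $t_i-1$ variables disappear from the formula. What remains is $z_i\lor(0\land\cdots)$ if $t_i$ is odd and $z_i\land(1\lor\cdots)$ if $t_i$ is even.
\end{proof}

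In contrast, a single short list rarely keeps more than one of the $z_i$. The reason is that, before its order reaches a second free variable, it has usually passed many random bits in the block of the first. As in the proof of the isolation lemma~\cite{MulmuleyVV87}, one fixes part of the random choices and shows that few values of the others are bad.

\begin{proposition}\label{prop:switching}
Let $S\ge1$ and let $\ell$ be an $S$-list with any range. It may have variables besides those in $X$, which $\rho$ leaves untouched. For every $I\subseteq[k]$ of size $w\ge1$,
\[
\Pr\big[\ell^\rho\text{ depends on }z_i\text{ for all }i\in I\big]\le w\left(\frac{\log S+3}{m}\right)^{w-1}.
\]
\end{proposition}
\begin{proof}
Let $\sigma$ be an order in which $\ell$ has at most $S$ switches. For $j\in I$, let $E_j$ be the event that $\ell^\rho$ depends on $z_j$ and that $x_{j,t_j}$ is the last of the variables $x_{i,t_i}$, $i\in I$, in $\sigma$. The event in the statement implies one of the $w$ events $E_j$. So it suffices to bound the probability of $E_j$ by $((\log S+3)/m)^{w-1}$, and this is done conditioned on any value of $t_j$.

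Fix $j$ and $t_j$, and let $J:=I\setminus\{j\}$. Let $P$ be the prefix of $\sigma$ consisting of the variables strictly before $x_{j,t_j}$. For $i\in J$ define
\[
A_i:=\{t\in[m]: x_{i,t}\in P\},\qquad d_i(t):=|\{t'\in A_i: t'\ge t+2\}|.
\]
The set $A_i$ and the function $d_i$ are determined by $t_j$. The event $E_j$ requires $t_i\in A_i$ for all $i\in J$.

Fix all of $t_1,\ldots,t_k$ subject to this requirement. Then at least $d:=\sum_{i\in J}d_i(t_i)$ variables of $P$ receive independent uniform bits. If $\ell^\rho$ depends on $z_j$, there are two assignments that agree with all these bits, differ only in $x_{j,t_j}$, and have different values under $\ell$. Their common restriction to $P$ is open. A given assignment to $P$ agrees with the random bits with probability at most $2^{-d}$. By Observation~\ref{obs:open}, the conditional probability of $E_j$ is thus at most
\[
\min\{1,S2^{-d}\}\le\prod_{i\in J}\min\{1,S2^{-d_i(t_i)}\}.
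\]
To see this inequality, let $b$ be the number of factors smaller than $1$. If $b=0$, the product is $1$. Otherwise it is at least $S^b2^{-d}\ge S2^{-d}$.

Averaging over the independent $t_i$ with $i\ne j$ gives
\begin{equation}\label{eq:product}
\Pr[E_j\mid t_j]\le\prod_{i\in J}\left(\frac1m\sum_{t\in A_i}\min\{1,S2^{-d_i(t)}\}\right).
\end{equation}
If $t$ is the $p$-th largest element of $A_i$, then $d_i(t)\ge p-2$. Write $\log S=a+\theta$ with an integer $a$ and $0\le\theta<1$. Every sum in~\eqref{eq:product} is then at most
\[
1+\sum_{e\ge0}\min\{1,S2^{-e}\}=1+(a+1)+2^\theta\le\log S+3,
\]
using $2^\theta\le1+\theta$. Since $|J|=w-1$, the claim follows.
\end{proof}

Proposition~\ref{prop:switching} is mostly used through a union bound. Suppose that $r$ such lists are given and that, for \emph{every} outcome $\rho$, at least one of them depends on at least $w$ of the variables $z_i$. Then
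\begin{equation}\label{eq:union}
r\cdot\binom{k}{w}\cdot w\left(\frac{\log S+3}{m}\right)^{w-1}\ge1.
\end{equation}
This gives the classification announced in the introduction.

\begin{theorem}\label{thm:main}
Switch-lists allow rewriting $g$ into $h$ if and only if $g$ is a projection of $h$. If $g$ is not a projection of $h$, $n\ge 2k$, $S\ge1$, and $g(f_1,\ldots,f_k)=h(\ell_1,\ldots,\ell_r)$ for $S$-lists $\ell_1,\ldots,\ell_r$, then
\[
S\ge 2^{n/(3k^3r)-3}.
\]
\end{theorem}
\begin{proof}
If $g$ is a projection of $h$, then each $\ell_j$ can be chosen as a constant, an input list or the negation of an input list.

Now assume that $g$ is not a projection of $h$ and that the identity in the statement holds. By Observation~\ref{obs:survive}, every $\rho$ satisfies
\[
g(z_1,\ldots,z_k)=h(\ell_1^\rho,\ldots,\ell_r^\rho).
\]
So the $\ell_j^\rho$ are not all constants or literals, and one of them depends on two variables. By~\eqref{eq:union} with $w=2$, it follows that $rk(k-1)(\log S+3)\ge m\ge n/(3k)$, which gives the bound on $S$. By Observation~\ref{obs:one}, this bound rules out rewriting $g$ into $h$.
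\end{proof}

The same argument applies to any number of lists, as long as they use few different orders.

\begin{theorem}\label{thm:orders}
Let $g$ depend on all of its $k$ arguments and let $n\ge2k$. Suppose that
\[
g(f_1,\ldots,f_k)=Q_1v_1\cdots Q_pv_p\; h(\ell_1,\ldots,\ell_r),
\]
where $p\ge0$, $Q_1,\ldots,Q_p\in\{\exists,\forall\}$, the $v_i$ are new variables, and the $\ell_j$ are switch-lists that together use at most $k-1$ orders of $X\cup\{v_1,\ldots,v_p\}$. Then, whatever $p$, $r$ and $h$ are, the lists have at least $2^{n/(3k^4)-3}$ switches in total.
\end{theorem}
\begin{proof}
Let $S$ be the total number of switches. The left-hand side is not constant by Observation~\ref{obs:survive}, so $S\ge1$. Combine the lists that share an order into one tuple-valued function. This gives at most $k-1$ functions, each an $S$-list. Under every $\rho$, the left-hand side depends on all of $z_1,\ldots,z_k$. So for every $i$ some tuple depends on $z_i$, and hence some tuple depends on two of the $z_i$. Now~\eqref{eq:union}, for $k-1$ lists and $w=2$, gives $k(k-1)^2(\log S+3)\ge n/(3k)$.
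\end{proof}

\section{The Matching Bounds}

If the number of output lists grows with $n$, nontrivial rewriting does become possible. All upper bounds below come from one decomposition. It views a switch-list as an ordered decision tree, cf.~\cite{CepekC20}, and groups the levels of this tree. Such groupings, and trade-offs of a similar shape, are familiar from orthogonal range searching~\cite{Chazelle90}.

\begin{proposition}\label{prop:split}
Let $w,q,s\ge1$ be integers and let $F$ be any Boolean combination of $s$-lists $F_1,\ldots,F_w$ in $n$ variables. Then $F$ is a disjunction of $q^{w-1}$ lists, no two with a common model, each having at most
\[
(2sn+2)^w\cdot2^{(w-1)n/(q+1)}
\]
switches.
\end{proposition}
\begin{proof}
For $w=1$, the function $F$ is itself an $s$-list. So let $w\ge2$, and let $\pi_i$ be the order of $F_i$. The assignments to prefixes of $\pi_i$ form a binary tree. A \emph{cell} of $F_i$ is a node that is not open for $F_i$ although all its proper ancestors are. Every assignment to $X$ extends exactly one cell, and this cell determines the value of $F_i$. By Observation~\ref{obs:open}, at most $sn$ nodes are open, so there are at most $sn+1$ cells.

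Let $L:=\lceil n/(q+1)\rceil$. The \emph{type} of a cell that assigns $t$ variables is the smallest $j\in[q]$ with $t\le jL$, or $q$ if there is none. A \emph{box} is the non-empty set of common extensions of cells $C_1,\ldots,C_w$ of $F_1,\ldots,F_w$. Its type is the tuple of the types of $C_1,\ldots,C_{w-1}$. There are at most $(sn+1)^w$ boxes, they partition the assignments to $X$, and $F$ is constant on each of them. For $\tau\in[q]^{w-1}$, let $\ell_\tau$ accept exactly those models of $F$ that lie in boxes of type $\tau$. Then $F$ is the disjunction of the $\ell_\tau$, and no two of them share a model.

Fix $\tau=(j_1,\ldots,j_{w-1})$. Let $U$ be the union, over $i<w$, of the first $\min\{j_iL,n\}$ variables of $\pi_i$. Let $\sigma$ start with $U$ and continue with the other variables in the order $\pi_w$. The claim is that, for every box of type $\tau$, some prefix of $\sigma$ consists of the variables assigned by $C_1,\ldots,C_w$ and at most $(w-1)L$ others. If some $C_i$ assigns more than $qL\ge n-L$ variables, then $X$ is such a prefix. Otherwise, each $C_i$ with $i<w$ assigns between $(j_i-1)L$ and $j_iL$ variables. In that case, $U$ together with the variables of $C_w$ is such a prefix.

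It follows that every box of type $\tau$ is a union of at most $2^{(w-1)L}$ intervals with respect to $\sigma$. Each interval contributes at most two switches, so $\ell_\tau$ has at most $2(sn+1)^w2^{(w-1)L}$ switches. Since $L\le n/(q+1)+1$, this is within the stated bound.
\end{proof}

\paragraph*{The number of lists.}
Let $G$ be one of four gate types of unbounded fan-in: disjunction, conjunction, parity, or threshold with arbitrary real weights. Let $w_G(g)$ be the least $w$ such that $g$ is a $G$-gate applied to Boolean functions that each depend on at most $w$ variables. For the four types, this is the minimal DNF width, the minimal CNF width, the degree over $\mathbb{F}_2$ and the threshold degree of~$g$. If $g$ is not constant, then $1\le w_G(g)\le k$.

\begin{theorem}\label{thm:number}
Let $g$ be non-constant, $w:=w_G(g)$, $n\ge2k$, $s\ge1$ and $(2sn+2)^{2k}\le S\le2^n$. Let $R$ be the least number such that, for all $s$-lists $F_1,\ldots,F_k$ in $n$ variables, $g(F_1,\ldots,F_k)$ is a $G$-gate applied to at most $R$ many $S$-lists. Then
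\[
R=\Theta\left(\Big(\frac{n}{\log S}\Big)^{w-1}\right),
\]
with constants depending only on $k$.
\end{theorem}
\begin{proof}
For the lower bound, write $g(f_1,\ldots,f_k)$ as a $G$-gate applied to at most $R$ many $S$-lists. Every $\rho$ turns this into a representation of $g$ as a $G$-gate applied to the restricted lists. By the minimality of $w$, one of these depends on at least $w$ variables. So~\eqref{eq:union} holds with $r=R$. With $m\ge n/(3k)$ and $\log S+3\le2\log S$, this gives the lower bound.

For the upper bound, conjunction reduces to disjunction by negating $g$ and the output lists. So let $G$ be one of the other three types. Write $g$ as a $G$-gate applied to functions $g_1,\ldots,g_N$, each a function of $w$ of the arguments. As there are only finitely many $g$ of arity $k$, the number $N$ can be bounded in terms of $k$. Apply Proposition~\ref{prop:split} with $q:=\lfloor 2kn/\log S\rfloor\ge1$ to each $g_a(F_1,\ldots,F_k)$. Both factors in its bound are at most $\sqrt S$, so each of these functions is split into $q^{w-1}$ many $S$-lists. Since these lists have no common models, their disjunction equals both their parity and their sum. They can thus replace the $a$-th input of the gate, each with the weight of that input in the threshold case. Hence $R\le Nq^{w-1}$.
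\end{proof}

For instance, if $S$ is a sufficiently large polynomial, the conjunction of $k$ lists with one switch each is a disjunction of $O((n/\log n)^{k-1})$ many $S$-lists, and this is optimal for fixed $k$.

\paragraph*{The size of the lists.}
Binary conjunction is not a projection of any disjunction, so by Theorem~\ref{thm:main} writing it as a disjunction of $r$ lists can take $2^{\Omega(n/r)-3}$ switches. Here the constant in the exponent can be determined. The proof combines the idea of looking at the last variable of an order, taken from~\cite{Mengel22}, with the pigeonhole principle.

Let $X=\{x_1,\ldots,x_n\}$ with $n\ge2$. Let $u_1$ accept an assignment if the word $x_1\cdots x_n$ starts with $1^t00$ for some $t\ge0$, and let $u_2$ accept it if the word $x_n\cdots x_1$ does. In the respective order, the models form a union of $n-1$ intervals. So $u_1$ and $u_2$ are $2n$-lists.

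\begin{theorem}\label{thm:sharp}
Let $r\ge1$. If $u_1\land u_2$ is a disjunction of $r$ switch-lists, then these have at least $2^{n/(r+1)-4}$ switches in total. Conversely, for $s\ge1$, the conjunction of any two $s$-lists in $n$ variables is a disjunction of $r$ lists with at most $(2sn+2)^2\,2^{n/(r+1)}$ switches each.
\end{theorem}
\begin{proof}
The second statement is Proposition~\ref{prop:split} with $w=2$ and $q=r$.

For the first, let $u_1\land u_2=\ell_1\lor\cdots\lor\ell_r$, where $\ell_j$ has $S_j$ switches with respect to $\sigma_j$. Let $D:=\lfloor(n-1)/(r+1)\rfloor-3$. As $D\ge n/(r+1)-4$, it suffices to show $\sum_jS_j\ge2^D$. For $D\le0$ this holds because $u_1\land u_2$ is not constant. For $D\ge1$, define the windows
\[
W_i:=\{x_p: i(D+3)+3\le p\le i(D+3)+D+2\},\qquad i=0,\ldots,r.
\]
Each has $D$ variables. Three variables lie between consecutive windows, and at least two lie before the first and after the last window.

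Let $v_j$ be the variable of $W_0\cup\cdots\cup W_r$ that comes last in $\sigma_j$, and let $P_j$ be the prefix of $\sigma_j$ strictly before $v_j$. Since there are $r+1$ windows, some window $W$ contains none of $v_1,\ldots,v_r$. Then $W\subseteq P_j$ for all $j$. Let $A$ be the set of the $2^D$ assignments that are arbitrary on $W$, are $0$ on the two variables directly to the left and the two directly to the right of $W$, and are $1$ elsewhere. All of them are models of $u_1\land u_2$.

Consider $a\in A$ and $j\in[r]$. The index of $v_j$ differs by at least $4$ from all indices in $W$. So changing $v_j$ from $1$ to $0$ in $a$ yields a word that starts with $1^t01$ for some $t$, when read from the end on the side of $v_j$. This assignment falsifies $u_1\land u_2$ and therefore $\ell_j$. Hence, if $a$ is a model of $\ell_j$, its restriction to $P_j$ is open for $\ell_j$. Distinct elements of $A$ have distinct restrictions because $W\subseteq P_j$. By Observation~\ref{obs:open}, $\ell_j$ accepts at most $S_j$ elements of $A$. Every element is accepted by some $\ell_j$, so $\sum_jS_j\ge2^D$.
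\end{proof}

\paragraph*{The error of a single list.}
Finally, one may keep a single output list and tolerate errors. The \emph{error} of $\ell$ for a function $F$ under a distribution $\mu$ is $\Pr_{a\sim\mu}[\ell(a)\ne F(a)]$. This is called weak approximation in~\cite{ColnetM20}.

\begin{theorem}\label{thm:approx}
Let $n\ge4$ and let $f_1,f_2$ be the $1$-lists of Section~\ref{sec:proof} for $k=2$. There is a distribution under which, for all $S\ge1$, every $S$-list has error at least
\[
\frac13-\frac{4(\log S+3)}{n}
\]
for $f_1\land f_2$. Conversely, let $s\ge1$ and $(2sn+2)^4\le S\le2^n$. For all $s$-lists $F_1,F_2$ in $n$ variables and every distribution, some $S$-list has error at most
\[
\frac13-\frac{\log S}{18n}
\]
for $F_1\land F_2$. Both statements also hold for disjunction, with $\neg f_1,\neg f_2$ in place of $f_1,f_2$.
\end{theorem}
\begin{proof}
Draw $\rho$ and, independently, draw $(z_1,z_2)$ uniformly from $\{11,10,01\}$. Together they define a random assignment to $X$. By Observation~\ref{obs:survive}, the value of $f_1\land f_2$ on it is $z_1\land z_2$. A function that does not depend on both $z_1$ and $z_2$ has the same value on $11$ as on $10$ or as on $01$. It thus differs from $z_1\land z_2$ on one of the three points. By Proposition~\ref{prop:switching}, the error of an $S$-list is at least $\frac13(1-2(\log S+3)/m)$. The first bound follows from $m\ge n/6$.

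For the second bound, let $p_{ab}$ be the probability that $F_1=a$ and $F_2=b$, and let $\varepsilon$ be the least error of an $S$-list. The lists $F_1$ and $F_2$ show that $\varepsilon\le p_{10}$ and $\varepsilon\le p_{01}$. Let $q:=\lfloor2n/\log S\rfloor\ge2$. By Proposition~\ref{prop:split}, $F_1\land F_2$ is a disjunction of $q$ many $S$-lists. One of them accepts with probability at least $p_{11}/q$, and it accepts only models of $F_1\land F_2$. So $\varepsilon\le(1-1/q)p_{11}$. Since $p_{10}+p_{01}+p_{11}\le1$, it follows that $\varepsilon(2+\frac{q}{q-1})\le1$, and thus
\[
\varepsilon\le\frac{q-1}{3q-2}\le\frac13-\frac1{9q}\le\frac13-\frac{\log S}{18n}.
\]
The statements for disjunction follow by negating all lists.
\end{proof}

\section{Conclusion}

The failure of bounded disjunction and conjunction found in~\cite{Mengel22} is an instance of a general rule: on switch-lists, a fixed connective simulates another with polynomial overhead only if it already does so on plain variables. Theorem~\ref{thm:main} covers all pairs of connectives, so in this direction the result cannot be extended further.

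For compilation, this limits the obvious ways around the blow-up. A compiler may leave a few conjunctions unevaluated, but in the worst case it cannot later eliminate even one of the variable orders at polynomial cost. Under an adverse distribution, merging two lists into one of subexponential size incurs error $1/3-o(1)$, while error $1/3$ is already achieved by returning one of the inputs or a constant. What does work is splitting the result into $O(n/\log n)$ disjoint lists of polynomial size.

Two quantitative questions remain. The dependence on $k$ in Theorems~\ref{thm:main} and~\ref{thm:orders} comes from a union bound, and no attempt was made to optimize it. It is also open whether the exponent $n/(r+1)$ of Theorem~\ref{thm:sharp} is a lower bound for rewriting binary conjunction into every $r$-ary connective of which it is not a projection.

\end{document}
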